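\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}

\title{A Simple Near-Linear Time Algorithm\\ for Learning Multidimensional Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Diakonikolas, Li and Schmidt (COLT 2018): if a $d$-dimensional density is at $\ell_1$-distance $\OPT$ from the $k$-histograms, then it can be learned to error $O(\OPT)+\eps$ with $\Otilde_d(k/\eps^2)$ samples and time. Our algorithm keeps weights on overlapping rectangles and takes a weighted median at each point. The analysis rests on one potential function and one geometric series. It lowers the approximation factor to $9/2$, and the factor $\log^{d+2}(k/\eps)$ in the sample size to $\log^2(k/\eps)$. The formal version of the original theorem also asserts that the hypothesis is a hierarchical histogram with $\Otilde_d(k)$ pieces. Our hypothesis is not of this form, and we show that the assertion is false for $d\ge2$.
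\end{abstract}

\section{Introduction}

In \emph{density estimation}, a learner sees independent draws from an unknown density $f$ and must return a function close to $f$. One hopes for a learner that needs few samples, spends little time on each, and is \emph{robust}: its error should be comparable to that of the best member of a model class, whether or not $f$ lies in the class.

The class considered here is that of \emph{$k$-histograms}, the densities that are constant on each part of some partition into $k$ axis-aligned rectangles. On the line, all three goals were met in \cite{CDSS14,ADLS17}. Diakonikolas, Li and Schmidt \cite{DLS18} took up the problem in every fixed dimension, and their paper surveys the earlier literature.

\subsection{Our Results}

We give a self-contained proof of their main theorem. Let $\OPT_k$ be the $\ell_1$-distance from $f$ to the class of $k$-histograms.

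\begin{theorem}[informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Let $f$ be any density on $[m]^d$ or $[0,1]^d$. From $n=\Otilde_d(k/\eps^2)$ samples, and in time $\Otilde_d(n)$, one can compute a hypothesis $h$ such that $\|f-h\|_1\le\frac92\OPT_k+\eps$ with high probability. Neither bound depends on $m$.
\end{theorem}

Two remarks compare this with the formal statement in \cite[Section~3.4]{DLS18}. The first concerns the parameters. For failure probability $\delta$, that statement has an approximation factor above $10$, sample size $n_0=O_d((k\log^{d+2}(k/\eps)+\log(1/\delta))/\eps^2)$, and time $O_d(n_0\log^2n_0)$. We improve the factor and replace the exponent $d+2$ by $2$. Our time is $O_d(n\log^{d+1}n)$ for our smaller $n$. This is within their bound whenever $\delta\ge\exp(-k\log^3(k/\eps))$. For still smaller $\delta$ it remains near-linear, but may exceed their bound by a factor $\log^{d-1}n$. We do not try to match their constants that depend only on $d$.

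The second concerns the form of the hypothesis. The formal statement promises a \emph{hierarchical} histogram with $O_d(k\log^{d+1}(k/\eps))$ pieces. No algorithm can deliver this for $d\ge2$: Appendix~\ref{app:counter} exhibits a $k$-histogram that needs $k^2/32$ hierarchical pieces at accuracy $\eps=k^{-3}$, on every grid. We therefore omit this clause. Our hypothesis is an average of weighted medians, which can be evaluated and sampled efficiently (see Appendix~\ref{app:use}). We do not settle whether a non-hierarchical histogram with $\Otilde_d(k)$ pieces can be found equally fast.

\subsection{Our Techniques and Related Work}

The algorithm of \cite{DLS18} builds a grid from the samples and greedily splits the cells of a quadtree on that grid. Its analysis uses an auxiliary distance, a subroutine for fitting in that distance, a case analysis of the leaves, and VC bounds for differences of histograms. It also relies on a reduction to hierarchical histograms \cite[Section~2.2]{DLS18}, which is the step that fails. That reduction cuts a rectangle into products of dyadic intervals of \emph{different} levels, and such products are not quadtree cells. More general trees meet a similar obstacle, since refining a partition into $k$ boxes in $\mathbb R^3$ can take $\Omega(k^{4/3})$ recursive axis-aligned cuts \cite{HS03}.

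We keep the products of dyadic intervals but never search for a partition. Each rectangle proposes its empirical density, and at each point we take a weighted median of the proposals. One fresh sample then updates the weights. A single calculation shows that the medians compete with any small family of disjoint rectangles. Since each sample is fresh, we never need to describe the set on which two histograms differ, and no VC theory is used.

The closest earlier technique comes from hypothesis selection. Combining pointwise weighted medians with multiplicative weights, including the fractional treatment of ties and the importance sampling used below, is due to Zou \cite{Zou26}. See also Aamand et al.\ \cite{AAC26} and Kale, Shaeiri and Talwar \cite{KST26}. These algorithms keep one weight per complete hypothesis, which for histograms means exponentially many weights in $k$. Our change is to keep one weight per \emph{piece}. The pieces act as sleeping experts \cite{FSSW97}, as dyadic rectangles do in the work of Chatterjee and Goswami \cite{CG22} on online regression. The update rule is Prod \cite{CMS07}, with a separate rate for each expert as in \cite{GSE14}. To remove the dependence on $m$, we replace the adaptive grid by the heavy--light idea of Sleator and Tarjan \cite{ST83}. The only results we use without proof are two standard concentration inequalities and textbook data structures.

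\section{Preliminaries}

\subsection{Histograms and the Model}

The domain $\Omega$ is $[0,1)^d$ with Lebesgue measure or $[m]^d$ with counting measure. As in \cite{DLS18}, we take $m$ to be a power of two, padding the domain if necessary. We write $|B|$ for the measure of $B$, and $f(B)=\int_Bf$. A \emph{rectangle} is a product of $d$ intervals. A \emph{$k$-histogram} is a probability density that is constant on each part of a partition of $\Omega$ into $k$ rectangles, and $\OPT_k$ is the infimum of $\|f-g\|_1$ over all $k$-histograms $g$.

Arithmetic, comparisons and uniform random numbers have unit cost. So does finding the longest common binary prefix of two coordinates, that is, the smallest dyadic interval containing both. Throughout, $0<\eps,\delta\le1/2$ and
\[
\kappa=2\cdot50^{2d}\,k .
\]

\subsection{Light Intervals and Candidate Rectangles}

The \emph{dyadic intervals} arise from $[0,1)$ or $[m]$ by repeated halving. Fix $s$ samples from $f$, with empirical distribution $\fhat$, and project them to each axis.

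\begin{definition}
On a given axis, the \emph{lighter half} of a dyadic interval is the half containing fewer samples, or the left half in case of a tie. An interval is \emph{light} if it is a lighter half or a singleton of $[m]$. A \emph{candidate} is a rectangle $B$ whose $d$ sides are light and whose mass $a_B=\fhat(B)$ is at least $\eps^2/\kappa$. Its \emph{height} is $c_B=a_B/|B|$. We let $\calB$ be the set of candidates and $N$ their number.
\end{definition}

\begin{lemma}\label{lem:overlap}
Each point lies in at most $D=(1+\log_2s)^d$ candidates, and $N\le sD$. The candidates and their masses can be found in time $O_d(sD\log s)$. Those containing a given point can then be listed in time $O_d(D\log s)$.
\end{lemma}

\begin{proof}
The lighter halves containing a given coordinate are nested, and each holds at most half as many samples as its parent. So at most $\log_2s$ of them hold a sample. Allowing for one singleton on each axis gives the bound $D$. Every candidate contains a sample, so $N\le sD$.

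If a lighter half holds a sample, then so does its sibling. Its parent is therefore the smallest dyadic interval containing some two consecutive distinct coordinates. Hence sorting and binary search find all nonempty light intervals in time $O(s\log s)$ per axis. Store them in interval trees. For each sample, list the at most $D$ products of these intervals that contain it, and tally the products in a balanced search tree. A query is answered by the same listing.
\end{proof}

\subsection{Concentration Inequalities}

\begin{fact}[see \cite{McD89}]\label{fact:conc}
\leavevmode
\begin{enumerate}
\item[(a)] (Azuma--Hoeffding) Let $G_1,\dots,G_T\in[-c,c]$ be adapted to a filtration, and let $\E_t$ denote expectation given the history before step $t$. Then $\Pr[\sum_t(\E_tG_t-G_t)>\eps T]\le\exp(-\eps^2T/(2c^2))$.
\item[(b)] (McDiarmid) Let $F$ be a function of $s$ independent variables that changes by at most $c$ when one variable changes. Then $\Pr[F>\E F+\eps]\le\exp(-2\eps^2/(sc^2))$.
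\end{enumerate}
\end{fact}

\section{Learning in $\ell_1$-Distance by Local Medians}

Call a family $\calP\subseteq\calB$ \emph{admissible} if its members are disjoint and $\sum_{B\in\calP}\sqrt{a_B}\le\sqrt\kappa$. Write $g_\calP=\sum_{B\in\calP}c_B\one_B$. We first show how to compete with $g_\calP$ for an unknown admissible $\calP$. We then show that some such $g_\calP$ is close to $f$.

\subsection{The Local Median}

Suppose that each candidate has a weight $w_B>0$. At a point $x$, go through the candidates containing $x$ in order of decreasing height, with ties in a fixed order. Collect their weights until exactly $1/2$ has been collected, taking only part of the last weight if necessary. The \emph{local median} $h(x)$ is the height of this last candidate. If the total weight at $x$ is below $1/2$, collect all of it and set $h(x)=0$. Let $\psi_B(x)\in[0,1]$ be the fraction of $w_B$ collected at $x$, so that $\psi_B=0$ outside $B$.

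\begin{lemma}\label{lem:median}
The following hold at every point.
\begin{enumerate}
\item[(i)] $\sum_{B\in\calB}w_B\psi_B\le1/2$, with equality where $h>0$.
\item[(ii)] $\psi_Bh\le c_B\one_B$ for each $B\in\calB$.
\item[(iii)] If $\calP$ is admissible and $\sigma=\sum_{B\in\calP}\psi_B-\frac12$, then $|\sigma|\le\frac12$ and $\sigma\cdot(g_\calP-h)=\frac12|g_\calP-h|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the construction. On $B$ we have $\psi_B=1$ where $c_B>h$, and $\psi_B=0$ where $c_B<h$. This gives (ii). It also gives (iii) on each $B\in\calP$, where $\sigma=\psi_B-\frac12$ and $g_\calP=c_B$. At all other points, $\sigma=-\frac12$ and $g_\calP=0\le h$.
\end{proof}

\subsection{The Multiplicative Weights Algorithm}

Set
\[
\mu_B=\frac{a_B+\sqrt{a_B/\kappa}}2,\qquad
\eta=\frac{\eps}{16\kappa},\qquad
T=\left\lceil\frac{16\kappa\ln(N+1)+50\ln(2/\delta)}{\eps^2}\right\rceil .
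\]
Candidate $B$ will learn at rate $\eta/\mu_B$. Every candidate $B$ and every admissible $\calP$ satisfy
\begin{equation}\label{eq:mu}
\frac{a_B}{\mu_B}\le2,\qquad
\frac{\eta}{\mu_B}\le\frac18,\qquad
\sum_{B\in\calP}\mu_B\le1,\qquad
\sum_{B\in\calP}\frac{a_B}{\mu_B}\le\sum_{B\in\calP}2\sqrt{\kappa a_B}\le2\kappa .
\end{equation}
The second bound uses $a_B\ge\eps^2/\kappa$, and the third uses $\sum_{B\in\calP}a_B\le1$.

\begin{algorithm}[htb]
\caption{Learning with local medians}\label{alg:main}
\begin{algorithmic}[1]
\State Let $p$ be the uniform probability vector on $\calB\cup\{0\}$, where $0$ is a spare index.
\For{$t=1,\dots,T$}
\State Let $h_t$ and $\psi_B$ be given by the local median with weights $w_B=p_B/\mu_B$.
\State Let $q_t=p_0\one_\Omega/|\Omega|+\sum_{B\in\calB}p_B\one_B/|B|$.
\State Draw fresh points $X\sim f$ and $Y\sim q_t$, and let $\rho=h_t(Y)/q_t(Y)$.
\State For each $B\in\calB$, multiply $p_B$ by $1+\eta r_B/\mu_B$, where $r_B=\psi_B(X)-\rho\,\psi_B(Y)$.
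\State Rescale $p$ to have sum $1$.
\EndFor
\State \textbf{return} $h=\frac1T\sum_th_t$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the reward $r_B$ has mean $\int\psi_B(f-h_t)$. So a candidate is rewarded when $f$ has more mass than $h_t$ in the region where the candidate proposes to raise $h_t$.

\begin{theorem}\label{thm:mw}
Fix the candidates and an admissible $\calP$, and let $g=g_\calP$. With probability at least $1-\delta/2$,
\[
\frac1T\sum_{t=1}^T\|g-h_t\|_1\le\frac54\|f-g\|_1+6\eps .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:median}(i), (ii) and \eqref{eq:mu},
\begin{equation}\label{eq:dominate}
h_t=2\sum_{B\in\calB}w_B\psi_Bh_t\le2\sum_{B\in\calB}w_Bc_B\one_B\le4q_t .
\end{equation}
Hence $0\le\rho\le4$ and $|\eta r_B/\mu_B|\le1/2$, so the weights stay positive. Consider the potential
\[
\Phi=\sum_{B\in\calP}\mu_B\ln p_B+\Big(1-\sum_{B\in\calP}\mu_B\Big)\ln p_0 .
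\]
Its coefficients are nonnegative and sum to $1$. It therefore starts at $-\ln(N+1)$ and is never positive.

In round $t$, the rescaling divides $p$ by $Z=1+\eta\sum_{B\in\calB}w_Br_B$. Lemma~\ref{lem:median}(i) gives $\sum_{B\in\calB}w_Br_B\le(1-\rho)/2$, because it holds with equality at $Y$ unless $\rho=0$. So $\ln Z\le\eta(1-\rho)/2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the change in $\Phi$ is
\[
\sum_{B\in\calP}\mu_B\ln\Big(1+\frac{\eta r_B}{\mu_B}\Big)-\ln Z\ \ge\ \eta G_t,
\]
where, with $\sigma$ as in Lemma~\ref{lem:median}(iii),
\[
G_t=\sigma(X)-\rho\,\sigma(Y)-V,\qquad V=\sum_{B\in\calP}\frac\eta{\mu_B}\,r_B^2 .
\]
Summing over the rounds gives
\begin{equation}\label{eq:regret}
\sum_tG_t\le\frac{\ln(N+1)}\eta\le\eps T .
\end{equation}

Next we bound the mean of $G_t$, given the earlier rounds. By Lemma~\ref{lem:median}(iii),
\[
\E_t[\sigma(X)-\rho\,\sigma(Y)]=\int\sigma\,(g-h_t)+\int\sigma\,(f-g)\ge\frac12\|g-h_t\|_1-\frac12\|f-g\|_1 .
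\]
Also $r_B^2\le\psi_B(X)+4\rho\,\psi_B(Y)$. By Lemma~\ref{lem:median}(ii), each $B\in\calP$ thus has
\[
\E_tr_B^2\le f(B)+4a_B\le5a_B+\int_B|f-g| .
\]
Now \eqref{eq:mu} gives $\E_tV\le10\eta\kappa+\frac18\|f-g\|_1$, and so
\begin{equation}\label{eq:drift}
\E_tG_t\ge\frac12\|g-h_t\|_1-\frac58\|f-g\|_1-\eps .
\end{equation}

Finally, $X$ and $Y$ each lie in at most one member of $\calP$, so $V\le17/8$ and $|G_t|\le5$. By Fact~\ref{fact:conc}(a) and \eqref{eq:regret}, we have $\sum_t\E_tG_t\le2\eps T$ with probability at least $1-\delta/2$. Averaging \eqref{eq:drift} over $t$ completes the proof.
\end{proof}

\subsection{General Histograms via Light Rectangles}

It remains to find a good admissible family. We cut each side of each rectangle of a near-optimal histogram into light intervals. Their lengths decay geometrically, so the sum of square roots grows by only a constant factor. Let $\ell=O(\log(d/\eps))$ be the least positive integer with $4(\ell+3)2^{-\ell}\le\eps/d$.

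\begin{lemma}\label{lem:interval}
Fix an interval $J$ with $|J|>0$. However the lighter halves are designated, $J$ contains a family of disjoint light intervals $I$ with
\[
\sum_I|I|\ge(1-\eps/d)\,|J|\qquad\text{and}\qquad\sum_I\sqrt{|I|}\le50\sqrt{|J|}.
\]
The family can be taken from a list, depending only on $J$, of at most $2^{2\ell(\ell+1)}$ disjoint families that all satisfy these bounds.
\end{lemma}

\begin{proof}
We ignore null sets. The maximal dyadic subintervals of $J$ partition it, and at most two have any given length. Let $\lambda\le|J|$ be the largest length. In each of these intervals, split off the lighter half and repeat on the other half, stopping at a singleton in the discrete case. This partitions the interval into light intervals, at most two of each length.

So $J$ is partitioned into light intervals, at most $4(i+1)$ of which have length $2^{-i}\lambda$. Keep those with $i\le\ell$. The two bounds follow from
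\[
\sum_{i>\ell}4(i+1)2^{-i}=4(\ell+3)2^{-\ell}
\qquad\text{and}\qquad
\sum_{i\ge0}4(i+1)2^{-i/2}=\frac4{(1-2^{-1/2})^2}<50 .
\]
The kept family is determined by at most $\ell$ left-or-right choices in each of at most $2(\ell+1)$ maximal dyadic intervals.
\end{proof}

\begin{lemma}\label{lem:approx}
Fix a $k$-histogram $g^*$, and let $s=\lceil(\kappa+4dk\ell(\ell+1)+2\ln(2/\delta))/\eps^2\rceil$. With probability at least $1-\delta/2$ over the $s$ samples, some admissible $\calP$ satisfies
\[
\|g_\calP-g^*\|_1\le\|f-g^*\|_1+4\eps .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:interval} to the sides of each rectangle $R$ of $g^*$, and take products. We obtain a family $\calQ$ of disjoint rectangles with light sides. The function $g^*$ is constant on each of them, and has mass at most $\eps$ outside their union. By Cauchy--Schwarz,
\begin{equation}\label{eq:roots}
\sum_{B\in\calQ}\sqrt{g^*(B)}\le50^d\sum_R\sqrt{g^*(R)}\le50^d\sqrt k=\sqrt{\kappa/2}.
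\end{equation}
Although $\calQ$ depends on the samples, it belongs to a fixed list of at most $2^{2dk\ell(\ell+1)}$ disjoint families satisfying \eqref{eq:roots}.

For a fixed family $\calQ$ on this list, let $\Delta=\sum_{B\in\calQ}|\fhat(B)-g^*(B)|$. If $F$ is the empirical distribution function of $s$ uniform points in $[0,1]$, then for $u,v\in[0,1]$,
\[
\E|F(u)-v|\le\E|F(u)-F(v)|+\E|F(v)-v|\le|u-v|+\sqrt{v/s}.
\]
Take $u=f(B)$ and $v=g^*(B)$, so that $F(u)$ is distributed as $\fhat(B)$. Summing over $B$ and using \eqref{eq:roots} gives $\E\Delta\le\|f-g^*\|_1+\eps$. Changing one sample changes $\Delta$ by at most $2/s$. By Fact~\ref{fact:conc}(b) and a union bound, every family on the list has $\Delta\le\|f-g^*\|_1+2\eps$, except with probability $2^{2dk\ell(\ell+1)}e^{-s\eps^2/2}\le\delta/2$.

Now take the family $\calQ$ determined by the samples, and let
\[
\calP=\{B\in\calQ:\ \eps^2/\kappa\le\fhat(B)\le2g^*(B)\}.
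\]
This family is admissible by \eqref{eq:roots}. On $B\in\calP$, the error $\int_B|g_\calP-g^*|$ equals $|\fhat(B)-g^*(B)|$. On $B\in\calQ\setminus\calP$ it equals $g^*(B)$, which is at most $|\fhat(B)-g^*(B)|$ if $\fhat(B)>2g^*(B)$. In the remaining case it exceeds $|\fhat(B)-g^*(B)|$ by at most
\[
\fhat(B)\le\min\{\eps^2/\kappa,\,2g^*(B)\}\le\eps\sqrt{2g^*(B)/\kappa}.
\]
These excesses sum to at most $\eps$ by \eqref{eq:roots}. Adding the mass outside $\calQ$ gives $\|g_\calP-g^*\|_1\le\Delta+2\eps$.
\end{proof}

\subsection{Completing the Proof}

\begin{theorem}\label{thm:main}
Let $f$ be any density on $[m]^d$ or $[0,1]^d$. There is an algorithm that draws
\[
n=O_d\!\left(\frac{k\log^2(k/\eps)+\log(1/\delta)}{\eps^2}\right)
\]
samples, runs in time $O_d(n\log^{d+1}n)$, and returns a function $h\ge0$ such that
\[
\|f-h\|_1\le\tfrac92\,\OPT_k+\eps
\]
with probability at least $1-\delta$. The value of $h$ at any point can be computed within the same time bound.
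\end{theorem}

\begin{proof}
Build the candidates from $s$ samples, with $s$ as in Lemma~\ref{lem:approx}, and run Algorithm~\ref{alg:main} on $T$ further samples.

\emph{Error.} Fix a $k$-histogram $g^*$ with $\|f-g^*\|_1\le\OPT_k+\eps$. Lemma~\ref{lem:approx} supplies $g=g_\calP$, depending only on the first $s$ samples, with $\|f-g\|_1\le2\OPT_k+6\eps$. By Theorem~\ref{thm:mw} and the triangle inequality, with probability at least $1-\delta$ in total,
\[
\|f-h\|_1\le\tfrac94\|f-g\|_1+6\eps\le\tfrac92\OPT_k+20\eps .
\]
Running the algorithm with $\eps/20$ in place of $\eps$ gives the stated error.

\emph{Samples.} The number $s$ is within the stated bound. So is $T$, because $\ln(N+1)=O_d(\ln s)$ and $k\ln s\le k\ln(k/\eps^2)+\eps^2s$.

\emph{Time.} Keep $p$ unnormalized at the leaves of a balanced binary tree whose nodes store subtree sums. Reading an entry, changing an entry and drawing an index from $p$ each take time $O_d(\log s)$, and rescaling is unnecessary. A round evaluates $h_t$, $q_t$ and the $\psi_B$ only at $X$ and $Y$. It reads and changes only the weights of the at most $2D$ candidates containing these points. By Lemma~\ref{lem:overlap}, listing, sorting and updating them takes time $O_d(D\log s)=O_d(\log^{d+1}n)$. Copying the changed paths instead of overwriting them preserves all $T$ versions of the tree at the same cost. These versions represent $h$, and give any value $h_t(x)$ in time $O_d(\log^{d+1}n)$.
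\end{proof}

\appendix

\section{A Lower Bound for Hierarchical Histograms}\label{app:counter}

Neither appendix is needed for Theorem~\ref{thm:main}. This one shows that the clause we omitted from the formal statement of \cite{DLS18} cannot hold.

We recall the definitions of \cite[Section~2.2]{DLS18}. A \emph{grid} has a nondecreasing list of $M$ coordinates on each axis, where $M$ is a power of two. Cut each list into consecutive blocks of $2^i$ entries. A block spans the interval from its first entry to its last. A \emph{level-$i$ rectangle} is a product of such intervals, with the same $i$ on every axis. A histogram is \emph{hierarchical} if it is constant on each piece of a partition of the domain into rectangles of this kind, whose levels may vary from piece to piece.

\begin{proposition}
Let $b$ be a power of two and $k=4b$. There is a $k$-histogram $f$ on $[2b]^2$ such that, on any grid, every hierarchical histogram $h$ with $\|f-h\|_1\le k^{-3}$ has at least $k^2/32$ pieces.
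\end{proposition}

\begin{proof}
Divide the square into four $b\times b$ quadrants. Cut the two diagonal quadrants into columns and the other two into rows. Let $f=j/Z$ on the $j$th of these $k$ strips, where $Z=bk(k+1)/2<k^3$. A piece of $h$ that meets two strips contributes error at least $1/Z$. So every piece is a segment of one strip.

Let $u(x)$ and $v(y)$ be the numbers of times that $x$ and $y$ occur in the first and second list of the grid. Suppose that $(x,y)$ lies in a vertical piece of level $i$ and is not one of its ends. Then $x$ fills a block of $2^i$ entries, while all copies of $y$ lie strictly inside a block of that size. Hence $u(x)>v(y)$. For a horizontal piece the inequality is reversed.

For $x,y\in[b]$, consider the points $(x,y)$, $(x+b,y)$, $(x+b,y+b)$ and $(x,y+b)$. If none were an end of its piece, we would have
\[
u(x)>v(y)>u(x+b)>v(y+b)>u(x).
\]
So each of these $b^2$ disjoint quadruples contains an end. A piece has at most two ends, so there are at least $b^2/2=k^2/32$ pieces.
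\end{proof}

Here $\OPT_k=0$, and for $\eps=k^{-3}$ the omitted clause would give $O(k\log^3k)$ pieces. For $d>2$, make $f$ constant in the remaining coordinates and apply the proposition to the planar slice with the least error, after rescaling.

\section{Using the Hypothesis}\label{app:use}

\paragraph{Normalizing and sampling.}
Since $|1-\|h\|_1|\le\|f-h\|_1$, normalizing $h$ at most doubles its error, which gives a probability density with approximation factor $9$. (If $h=0$, use the uniform density.) To sample from $h/\|h\|_1$, choose $t$ uniformly, draw $Y\sim q_t$, and accept with probability $h_t(Y)/(4q_t(Y))$. This is at most $1$ by \eqref{eq:dominate}. Each trial takes time $O_d(\log^{d+1}n)$ and succeeds with probability $\|h\|_1/4\ge(1-\|f-h\|_1)/4$.

\paragraph{Evaluation in polylogarithmic time.}
Instead of averaging all rounds, choose an odd number $j=O(\log(1/\delta))$ of them independently and uniformly. Let $\widetilde h$ be the pointwise median of the chosen $h_t$. It can be evaluated in time $O_d(j\log^{d+1}n)$.

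To bound its error, let $A=\frac54\|f-g\|_1+6\eps$ be the bound in Theorem~\ref{thm:mw}, and call round $t$ \emph{good} if $\|g-h_t\|_1\le20A$. By Markov's inequality, at least $19/20$ of all rounds are good. By Fact~\ref{fact:conc}(a), with probability $1-\delta$, at least $0.9j$ of the chosen rounds are good and the distances $\|g-h_t\|_1$ of these good rounds sum to at most $1.2jA$. At each point, at least $j/2$ of the chosen values are at least as far from $g$ as $\widetilde h$ is, and at least $0.4j$ of these come from good rounds. Integrating gives $\|g-\widetilde h\|_1\le3A$. Hence, with probability at least $1-2\delta$ overall,
\[
\|f-\widetilde h\|_1\le\tfrac{19}4\|f-g\|_1+18\eps\le\tfrac{19}2\OPT_k+O(\eps).
\]

\end{document}
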